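\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumerate}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Ass}[Thm]{Assumption}
\theoremstyle{remark}
\newtheorem{Ex}[Thm]{Example}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\FL}{\mathcal{F}^\Lambda}
\newcommand{\St}{\mathcal{S}^\Lambda}
\newcommand{\Sd}{\mathcal{S}^{\Lambda,\mathrm{div}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{On Universal Signals for Stopping Games over Meyer-$\sigma$-fields
and a Two-Sided Representation Theorem}
\author{Claude}
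\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bank and Besslich showed that the level passage times of one process solve a
whole family of optimal stopping problems, provided that the reward is
left-upper-semicontinuous in expectation and has a Bank--El Karoui
representation. We remove both hypotheses and admit an opponent. Consider a
zero-sum stopping game whose Meyer-measurable payoffs satisfy class (D) bounds
and are ordered together with their one-sided envelopes. Let the running reward
be l\`adl\`ag, of class (D) and continuous in a real parameter. If its parameter
increments are submartingales, we construct two signals on the divided time axis
whose passage times form a saddle point for every parameter and every starting
time. The submartingale condition is also necessary for signals to exist for all
payoffs. For integral running rewards and strictly separated payoffs of class (D)
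that vanish at infinity, we characterize when both payoffs can be recovered from
a pair of signals. In this two-sided Bank--El Karoui representation, the
Skorokhod map of a moving interval replaces the running supremum.
\end{abstract}

\begin{description}
\item[Mathematical Subject Classification (2020):] 60G40, 60G07, 91A55
\item[Keywords:] Stopping signals, Dynkin games, divided stopping times,
Meyer-$\sigma$-fields, stochastic representation
\end{description}

\tableofcontents

\section{Introduction}

Stopping problems often come in families, indexed by a strike, a wage or an
installed capacity. The Snell envelope has to be computed anew for each member
of the family. A universal signal serves all members at once: for the parameter
$\ell$, one stops when the signal reaches the level $\ell$. We ask when such a
signal exists, and whether it survives if a second player may end the game.

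The standard example is the problem to
\begin{equation}\label{eq:problem}
\text{maximize}\quad
\E\Big[X_\tau+\int_{[0,\tau)}g_t(\ell)\,\mu(\dd t)\Big]\quad\text{over }\tau,
\end{equation}
where $\mu$ is a random measure and $g$ increases in $\ell$. Bank and F\"ollmer
\cite{BF03} obtained a signal from the representation of Bank and El Karoui
\cite{BK04}, that is, from a process $K$ with
\begin{equation}\label{eq:BEK}
X_S=\E\Big[\int_{[S,\infty)}g_t\Big(\sup_{v\in[S,t]}K_v\Big)\mu(\dd t)
\,\Big|\,\FL_S\Big]
\end{equation}
at all stopping times $S$. Bank and Besslich \cite[Theorem 4.2]{BB} extended
this to an arbitrary Meyer-$\sigma$-field $\Lambda$ and to measures with atoms,
letting $\tau$ range over El Karoui's divided stopping times. They assume that
$X$ is of class (D), is left-upper-semicontinuous in expectation, and admits
\eqref{eq:BEK}. Their sufficient conditions for \eqref{eq:BEK} in
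\cite[Theorem 2.16]{BB18} require semicontinuity from the right as well. Later
work treats the representation under nonlinear expectations in discrete time
\cite{GL23} and nonlinear optimal stopping on Meyer-$\sigma$-fields
\cite{EOO26}. All of this concerns a single decision maker.

Our main result, Theorem \ref{thm:main}, needs neither semicontinuity nor a
representation. It also allows for a minimizing opponent who can stop at the
price $W$. We assume that $X\vee0$ and $W\wedge0$ are of class (D), that
$X_\infty=W_\infty$, and that $X$ lies below $W$ at, just before and just after
every time. Then two signals $L$ and $U$ produce a saddle point for every $\ell$
and every starting time: the maximizer stops when $L\ge\ell$ and the minimizer
when $U\le\ell$. The integral in \eqref{eq:problem} may be replaced by any
continuous family $(G^\ell)$ of l\`adl\`ag processes of class (D) for which
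$G^b-G^a$ is a submartingale when $a<b$. If this last condition fails, there is
already a one-player problem without a signal.

Like divided stopping times, our signals distinguish the instants $t-$, $t$ and
$t+$. Example \ref{ex:one} shows that ordinary processes do not suffice. For
problem \eqref{eq:problem} itself, Corollary \ref{cor:one} describes all
optimizers for every $X$ of class (D). It also shows that every solution $K$ of
\eqref{eq:BEK} yields a signal, whether or not $X$ is left-upper-semicontinuous.

We then identify what takes the place of \eqref{eq:BEK} in a game. Let
$\Gamma_{S,t}(x)$ be the position at time $t$ of a point that starts from $x$ at
time $S$ and moves only as needed to stay between $L$ and $U$. Suppose that $X$
and $W$ are of class (D), vanish at infinity and are strictly separated as long
as $\mu$ has mass left. Theorem \ref{thm:rep} gives necessary and sufficient
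conditions for
\begin{equation}\label{eq:twosided}
\begin{aligned}
X_S&=\E\Big[\int_{[S,\infty)}g_t\big(\Gamma_{S,t}(-\infty)\big)\mu(\dd t)
\,\Big|\,\FL_S\Big],\\
W_S&=\E\Big[\int_{[S,\infty)}g_t\big(\Gamma_{S,t}(+\infty)\big)\mu(\dd t)
\,\Big|\,\FL_S\Big].
\end{aligned}
\end{equation}
Under these conditions, the starting point $x=\ell$ gives the value of the game
with parameter $\ell$. For $U=+\infty$, the first line of \eqref{eq:twosided}
has the form \eqref{eq:BEK}. We know of no earlier version of Theorem
\ref{thm:main} or Theorem \ref{thm:rep} for general non-Markovian games.

Several ideas come from earlier work. Defining an index as the largest parameter
at which immediate stopping is optimal goes back to the theory of Gittins indices
\cite{Wh80,EKK94}. It underlies \cite{BK04,BB18} and is used without a
representation in \cite{Se14}. Our submartingale condition is a form of Topkis's
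increasing differences \cite{To78}. Values of Dynkin games are known in many
optional settings: see \cite{Bi77,ALM82,GIOQ18} under Mokobodzki's condition,
\cite{KR22} under a weak form of it, and \cite{LM84,Kl21} without it. Relaxed
stopping times enter games in \cite{Bi79,ALM82,GIOQ18,KR22}. We prove the version
that we need for Meyer-$\sigma$-fields, but regard it as a tool. The appearance of
two-sided reflection is suggested by the links of bounded-variation control with
Dynkin games \cite{KW01} and with optimal switching \cite{GT08}.

Section \ref{sec:back} recalls the results of Lenglart and El Karoui that we use
and sets up the divided time axis. Section \ref{sec:games} constructs the value
process of a single game. The signals are the subject of Section
\ref{sec:signals}, and the representation is proved in Section \ref{sec:rep}.

\section{Background on Meyer-$\sigma$-fields and divided stopping times}
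\label{sec:back}

\subsection{Results of Lenglart and El Karoui}

Let $(\Omega,\mathbb F,\PP)$ be a complete probability space with a filtration
$(\F_t)_{t\ge0}$ satisfying the usual conditions, and put
$\F_\infty=\bigvee_t\F_t$. We fix a $\sigma$-field $\Lambda$ which is generated
by c\`adl\`ag processes and lies between the predictable and the optional
$\sigma$-field. These are the $\PP$-complete Meyer-$\sigma$-fields
\cite[Theorem 5, p.509]{EL80}.

Processes are indexed by $[0,\infty]$, and $\Lambda$-measurability includes
$\F_\infty$-measurability of the value at $\infty$. Relations between processes
hold up to evanescent sets. We write $\St$ for the set of
$S:\Omega\to[0,\infty]$ with $\llbracket S,\infty\llbracket\,\in\Lambda$, and
$\FL_S$ for the $\sigma$-field generated by the values at $S$ of
$\Lambda$-measurable processes. The time $S_A$ equals $S$ on $A$ and $\infty$
elsewhere. Class (D) and the (super-, sub-)martingale property always refer to
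the times in $\St$. L\`adl\`ag paths are also required to have a limit as
$t\uparrow\infty$. Both of the following theorems are surveyed in
\cite[Section 2]{BB}.

\begin{Thm}[Lenglart \cite{EL80}]\label{thm:len}
\begin{enumerate}[(i)]
\item For $B\in\Lambda$ and $\varepsilon>0$, some $S\in\St$ has its graph in $B$
and satisfies $\PP(S<\infty)>\PP(\pi(B))-\varepsilon$, where $\pi$ is the
projection to $\Omega$.
\item Each measurable $Z\ge0$ has a $\Lambda$-measurable projection
${}^\Lambda Z$ with ${}^\Lambda Z_S=\E[Z_S|\FL_S]$ for $S\in\St$.
\item For $S\in\St$ we have $\FL_S=\{A\in\F_\infty:S_A\in\St\}$ and
$\F_{S-}\subset\FL_S\subset\F_S$.
\end{enumerate}
\end{Thm}

By the section theorem (i), inequalities between $\Lambda$-measurable processes
can be tested on $\St$. With $\|Z\|:=\sup_{S\in\St}\E|Z_S|$, it also gives
\begin{equation}\label{eq:max}
\PP\big(\sup\nolimits_t|Z_t|>\varepsilon\big)\le2\|Z\|/\varepsilon
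\quad\text{for $\Lambda$-measurable }Z.
\end{equation}

\begin{Thm}[El Karoui {\cite[2.26--2.29]{EK81}}]\label{thm:ek}
Supermartingales of class (D) are l\`adl\`ag. Above each $\Lambda$-measurable
$Z\ge0$ of class (D) there is a smallest supermartingale $\mathcal R(Z)$. It is of
class (D), and $\E[\mathcal R(Z)_S]=\sup_{T\in\St,\,T\ge S}\E[Z_T]$ for
$S\in\St$.
\end{Thm}

\subsection{The divided time axis}

Let
\[
\T:=\{t-:0<t\le\infty\}\cup[0,\infty]\cup\{t+:0\le t<\infty\},
\]
ordered by $s<s+<t-<t$ for $s<t$ and equipped with the order topology. This
space is compact, and every sequence in it has a monotone, hence convergent,
subsequence. The points of $[0,\infty]$ are isolated, while $t-$ and $t+$ are the
limits of times approaching $t$ strictly from the left and from the right. The
letter $u$ will denote points of $\T$, and $s,t,v$ ordinary times. An integral
over an interval of $\T$ extends over the finite ordinary times in it. For
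instance, $\int_{[0,t+)}=\int_{[0,t]}$.

We extend a process $Z$ to $\T$ in two ways:
\[
\hat Z_t:=Z_t,\qquad \hat Z_{t-}:=\limsup_{s\uparrow t,\,s<t}Z_s,\qquad
\hat Z_{t+}:=\limsup_{s\downarrow t,\,s>t}Z_s,
\]
and $\check Z$ is defined likewise with $\liminf$. On $\T$, the paths of $\hat Z$
are upper-semicontinuous and those of $\check Z$ are lower-semicontinuous. If $Z$
is l\`adl\`ag, the two extensions agree and are continuous, and we denote them by
$Z$ again.

\begin{Def}
A map $Z:\Omega\times\T\to[-\infty,\infty]$ is a \emph{divided process} if
$(Z_{t-})$ is predictable, $(Z_t)$ is $\Lambda$-measurable, $(Z_{t+})$ is
progressive and $Z_{\infty-}$ is $\F_\infty$-measurable. A set is \emph{divided}
if its indicator is. A map $\tau:\Omega\to\T$ is a \emph{divided stopping time},
written $\tau\in\Sd$, if $\{(\omega,u):\tau(\omega)\le u\}$ is divided. In that
case $\FL_\tau:=\{A\in\F_\infty:\tau_A\in\Sd\}$.
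\end{Def}

For $\Lambda$-measurable $Z$, both $\hat Z$ and $\check Z$ are divided processes
\cite[IV.89--90]{DM78}. The class $\Sd$ contains $\St$ and is stable under
$\wedge$ and $\vee$.

\begin{Rem}\label{rem:ek}
This is El Karoui's notion \cite[Definition 2.37]{EK81}. Write $\tau=T-$, $T$,
$T+$ on the sets $H^-$, $H$, $H^+$ of a partition of $\Omega$. In
$\Omega\times[0,\infty)$ we have
\[
\{\tau\le t+\}=\llbracket T,\infty\llbracket,\quad
\{\tau\le t-\}=\,\rrbracket T,\infty\llbracket\,\cup\llbracket T_{H^-}\rrbracket,
\quad\{\tau\le t\}=\{\tau\le t-\}\cup\llbracket T_H\rrbracket,
\]
with disjoint unions. So $\tau\in\Sd$ means that $T$ is a stopping time,
$T_{H^-}$ is predictable, $T_H\in\St$, $H^-\in\F_{T-}$ and $H\in\FL_T$. The
reward denoted by $X_\tau$ in \cite{EK81,BB} and in \eqref{eq:problem} is our
$\hat X_\tau$.
\end{Rem}

\begin{Lem}\label{lem:div}
\begin{enumerate}[(i)]
\item If $D$ is a divided set, then $\inf\{u:(\omega,u)\in D\}$ defines a divided
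stopping time, where $\inf\emptyset=\infty$.
\item The $\FL_\tau$ are $\sigma$-fields that increase with $\tau$, and $Z_\tau$
is $\FL_\tau$-measurable for each divided process $Z$.
\item Each $\tau\in\Sd$ is the almost sure limit in $\T$ of a sequence in $\St$.
\item Let $Z$ be $\Lambda$-measurable, l\`adl\`ag and of class (D). Then
$\{Z_\tau:\tau\in\Sd\}$ is uniformly integrable and $\E|Z_\tau|\le\|Z\|$. If $Z$
is a submartingale, then $Z_\rho\le\E[Z_\tau|\FL_\rho]$ for $\rho\le\tau$ in
$\Sd$.
\end{enumerate}
\end{Lem}

\begin{proof}
(i) Call the infimum $\tau$. The d\'ebut $T$ of the progressive set of those $t$
for which $D$ contains $t-$, $t$ or $t+$ is a stopping time. Now $\tau\le t-$ if
and only if $T<t$ or $t-\in D$. Next, $\tau\le t$ if and only if $\tau\le t-$ or
$t\in D$. Finally, $\tau\le t+$ if and only if $T\le t$.

(ii) An event $A$ is in $\FL_\tau$ exactly if $\one_A\one_{\{\tau\le u\}}$ is a
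divided process, which gives the first two claims. At $u=t-$, $t$, $t+$, the
condition $\tau<u$ reads $T<t$, $\tau\le t-$, $\tau\le t$, respectively. Hence
the graph of $\tau$ is divided. Apply (i) to its intersection with $\{Z>c\}$,
$c\in\R$.

(iii) With the notation of Remark \ref{rem:ek}, announce $R:=T_{H^-}$ by
predictable times $R_n<R$ \cite[IV.77]{DM78}. The event $B:=\{\tau=\infty\}$ lies
in $\F_\infty$ and is contained in $\{R=\infty\}$. So it belongs to
$\F_{R-}=\bigvee_n\FL_{R_n}$. For $B_n:=\{\PP(B|\FL_{R_n})\le1/2\}$, martingale
convergence gives $\one_{B_n}\to\one_{B^c}$. Therefore
$(R_n)_{B_n}\wedge T_H\wedge(T_{H^+}+1/n)\to\tau$.

(iv) If $T_n\to\tau$ as in (iii), then $Z_{T_n}\to Z_\tau$ in $L^1$. This proves
the first two claims. If also $S_n\to\rho$, then $S_n\vee T_n\to\tau$, and so
$\E[Z_\rho]\le\E[Z_\tau]$ for a submartingale. Apply this to $\rho_A$ and
$\tau_A$ with $A\in\FL_\rho$.
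\end{proof}

\section{Supplementary results on stopping games}\label{sec:games}

In this section we fix one game and construct its value process.

\begin{Def}\label{def:pair}
A \emph{payoff pair} consists of $\Lambda$-measurable processes $X$ with values
in $[-\infty,\infty)$ and $W$ with values in $(-\infty,\infty]$ such that
$X\vee0$ and $W\wedge0$ are of class (D), $X_\infty=W_\infty$, and almost surely
\begin{equation}\label{eq:order}
\hat X_u\le\check W_u\quad\text{for all }u\in\T.
\end{equation}
It is a \emph{one-player pair} if $W=+\infty$ on $[0,\infty)$.
\end{Def}

\begin{Rem}
Condition \eqref{eq:order} is the usual order of payoffs, imposed at each instant
at which a player may stop. It is automatic for one-player pairs, and whenever a
l\`adl\`ag process lies between $X$ and $W$. The inequality $X\le W$ alone would
not do. If $X=W=\one_{\Q}$ on $(0,\infty]$, $X_0=-1$ and $W_0=2$, the game in
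ordinary times has lower value $0$ and upper value $1$.
\end{Rem}

\subsection{Inserting a step process}

Let $\mathcal Q$ be the set of differences $Q-Q'$ of bounded nonnegative
supermartingales that vanish at $\infty$.

\begin{Lem}\label{lem:insert}
Let $(X,W)$ be a payoff pair with $X_\infty=0$, and put
$d(Z):=(X-Z)^++(Z-W)^+$. Then $\inf_{Z\in\mathcal Q}\|d(Z)\|=0$.
\end{Lem}

\begin{proof}
Truncating $X$ and $W$ to $[-N,N]$ preserves \eqref{eq:order}. It lowers $d(Z)$
by at most $(X-N)^++(-N-W)^+$, whose norm tends to $0$ as $N\to\infty$. So we may
assume $|X|,|W|\le N$.

Fix $\varepsilon>0$ and a periodic sequence $(q_k)_{k\ge0}$ in $[-N,N]$ such that
each point of this interval has distance less than $\varepsilon$ from some $q_k$.
Define stopping times by $T_0:=0$ and
\[
T_{k+1}:=\inf\{t\in(T_k,\infty):q_k\notin[X_t-\varepsilon,W_t+\varepsilon]\}.
\]
We claim that almost surely $T_k=\infty$ for large $k$. Let $t:=\sup_kT_k$ and
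suppose that $T_k<t$ for all $k$. Choose a value $q$ of the sequence with
$|q-\hat X_{t-}|<\varepsilon$. By \eqref{eq:order}, $q$ belongs to
$[X_s-\varepsilon,W_s+\varepsilon]$ for all $s<t$ near $t$. Thus $T_{k+1}\ge t$
for large $k$ with $q_k=q$, a contradiction. Hence $T_k=t$ for large $k$. If $t$
were finite, the same argument at $t+$ would give $T_{k+1}>t$ for some $k$. This
proves the claim.

The process $C:=\sum_kq_k\one_{\rrbracket T_k,T_{k+1}\rrbracket}$ is predictable.
For $m\ge1$ put
\[
Z:=\big((X-\varepsilon)\vee(C\wedge(W+\varepsilon))\big)
\one_{\llbracket0,T_m\rrbracket},\qquad Z_\infty:=0.
\]
Then $Z$ is bounded and $\Lambda$-measurable, and
$\|d(Z)\|\le\varepsilon+N\PP(T_m<\infty)\le2\varepsilon$ for large $m$. Since $Z$
is constant on each $\rrbracket T_k,T_{k+1}\llbracket$ and vanishes after $T_m$,
its total variation is bounded by a constant. Moreover, $Z_t$ is the negative
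minus the positive variation of $Z$ over $[t,\infty]$. These two variations are
bounded, nonincreasing measurable processes. Taking their projections shows
$Z\in\mathcal Q$.
\end{proof}

\subsection{The value process}

\begin{Pro}\label{pro:value}
For each payoff pair there is a l\`adl\`ag $\Lambda$-measurable process $V$ of
class (D) with $\hat X\le V\le\check W$ and the following properties.
\begin{enumerate}[(i)]
\item For $S\in\St$ and $\varepsilon>0$ there are $R,R'\ge S$ in $\St$ such that,
for all $T\ge S$ in $\St$,
\begin{align*}
\E[V_R-X_R]&\le\varepsilon,&\E[V_{R\wedge T}]&\ge\E[V_S]-\varepsilon,\\
\E[W_{R'}-V_{R'}]&\le\varepsilon,&\E[V_{R'\wedge T}]&\le\E[V_S]+\varepsilon.
\end{align*}
\item Let $\rho\le\tau$ in $\Sd$. If $V>\hat X$ on $[\rho,\tau)$, then
$V_\rho\le\E[V_\tau|\FL_\rho]$. If $V<\check W$ on $[\rho,\tau)$, then
$V_\rho\ge\E[V_\tau|\FL_\rho]$.
\end{enumerate}
\end{Pro}

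\begin{proof}
After subtracting the martingale closed by $X_\infty$, we may assume
$X_\infty=W_\infty=0$.

\emph{Step 1: Part (i) if $X\le Q-Q'\le W$ with $Q-Q'\in\mathcal Q$.}
We use Bismut's coupled envelopes \cite{Bi77}. Starting from $I^0=J^0=0$, let
\[
I^{k+1}:=\mathcal R\big((J^k+X)^+\big),\qquad
J^{k+1}:=\mathcal R\big((I^k-W)^+\big).
\]
By induction, both sequences increase, $I^k\le Q$ and $J^k\le Q'$. Their limits
$I$ and $J$ are bounded supermartingales which vanish at $\infty$ and satisfy
$I\ge J+X$ and $J\ge I-W$. So $V:=I-J$ is l\`adl\`ag and lies between $X$ and
$W$. Monotone convergence gives
\[
\E[I_S]=\sup_{R\ge S}\E[(J_R+X_R)^+]=\sup_{R\ge S}\E[J_R+X_R].
\]
For the last identity, replace $R$ by $\infty$ where $J_R+X_R<0$. Choose $R$ with
$\E[J_R+X_R]\ge\E[I_S]-\varepsilon$. Since $\E[I_R]\le\E[I_S]$, we get
$\E[V_R-X_R]\le\varepsilon$. Also
$\E[I_{R\wedge T}]\ge\E[I_R]\ge\E[I_S]-\varepsilon$ and
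$\E[J_{R\wedge T}]\le\E[J_S]$. This is the first line of (i), and the second is
symmetric.

\emph{Step 2: Part (i) in general.}
By Lemma \ref{lem:insert}, choose $Z^n\in\mathcal Q$ such that $d^n:=d(Z^n)$ has
norm at most $2^{-n}$. Step 1 yields bounded processes $V^n$ for
$X^n:=X\wedge Z^n$ and $W^n:=W\vee Z^n$, and $X-d^n\le V^n\le W+d^n$. Given $S$
and $\varepsilon$, take the time $R$ of $V^n$ and the time $R'$ of $V^m$.
Distinguishing $R\le R'$ and $R'<R$, we find
\[
(V^n-V^m)_{R\wedge R'}\le(V^n-X^n)_R+d^m_R+(W^m-V^m)_{R'}+d^n_{R'}.
\]
Hence $\E[V^n_S-V^m_S]\le4\varepsilon+2^{-n}+2^{-m}$. Let $\varepsilon\to0$,
apply the result to $S_A$ with $A=\{V^n_S>V^m_S\}$, and exchange $n$ and $m$.
This gives $\|V^n-V^m\|\le2(2^{-n}+2^{-m})$.

By \eqref{eq:max} and the Borel--Cantelli lemma, $V^n$ converges almost surely
uniformly to a l\`adl\`ag process $V$. Fatou's lemma gives $\|V^n-V\|\to0$. Thus
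$V$ is of class (D) and $X\le V\le W$, whence $\hat X\le V\le\check W$. As
$X^n\le X$ and $W^n\ge W$, the times $R,R'$ of $V^n$ satisfy (i) for $V$ with
$\varepsilon+2\|V-V^n\|$ in place of $\varepsilon$.

\emph{Step 3: Part (ii).}
Assume $V>\hat X$ on $[\rho,\tau)$. Choose $S_n\le T_n$ in $\St$ with
$S_n\to\rho$ and $T_n\to\tau$, and take $R_n\ge S_n$ from (i) with
$\varepsilon=2^{-n}$. Then $V_{R_n}-X_{R_n}\to0$ almost surely. The function
$V-\hat X$ is lower-semicontinuous on $\T$. So each subsequential limit $u$ of
$R_n(\omega)$ satisfies $u\ge\rho$ and $V_u=\hat X_u$, which forces $u\ge\tau$.
It follows that $R_n\wedge T_n\to\tau$ almost surely, and
\[
\E[V_\tau]=\lim_n\E[V_{R_n\wedge T_n}]\ge\lim_n\E[V_{S_n}]=\E[V_\rho].
\]
Applying this to $\rho_A$ and $\tau_A$ for $A\in\FL_\rho$ proves the first
assertion. The second is symmetric.
\end{proof}

\section{Universal stopping signals}\label{sec:signals}

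\subsection{The main theorem}

We now add a running reward that depends on a parameter.

\begin{Ass}\label{ass:G}
The processes $G^\ell$, $\ell\in\R$, are $\Lambda$-measurable, l\`adl\`ag and of
class (D), and $\|G^{\ell'}-G^\ell\|\to0$ as $\ell'\to\ell$.
\end{Ass}

Let $(X,W)$ be a payoff pair and $\rho\in\Sd$ a starting time. A \emph{strategy}
of the maximizer is a $\tau\ge\rho$ in $\Sd$ with $\hat X_\tau$ integrable. A
strategy of the minimizer is a $\sigma\ge\rho$ in $\Sd$ with $\check W_\sigma$
integrable. The time $\infty$ is available to both. In the game with parameter
$\ell$, the minimizer pays
\[
\Pi^\ell(\tau,\sigma):=G^\ell_{\tau\wedge\sigma}
+\hat X_\tau\one_{\{\tau\le\sigma\}}+\check W_\sigma\one_{\{\sigma<\tau\}}.
\]
Strategies $(\tau,\sigma)$ form a \emph{saddle point} if
\[
\E[\Pi^\ell(\tau',\sigma)|\FL_\rho]\le\E[\Pi^\ell(\tau,\sigma)|\FL_\rho]
\le\E[\Pi^\ell(\tau,\sigma')|\FL_\rho]
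\]
for all strategies $\tau'$ and $\sigma'$. The middle term is the same for all
saddle points and is called the \emph{value}. For a one-player pair, the only
strategy of the minimizer is $\infty$, and we have an optimal stopping problem.

\begin{Def}\label{def:signal}
Let $L$ and $U$ be divided processes with almost surely upper- and
lower-semicontinuous paths, respectively, and with $L_\infty=+\infty$,
$U_\infty=-\infty$. They are \emph{universal signals} for $(X,W)$ if
\begin{equation}\label{eq:passage}
\tau_\ell:=\min\{u\ge\rho:L_u\ge\ell\},\qquad
\sigma_\ell:=\min\{u\ge\rho:U_u\le\ell\}
\end{equation}
form a saddle point for every $\ell\in\R$ and every $\rho\in\Sd$.
\end{Def}

\begin{Thm}\label{thm:main}
Under Assumption \ref{ass:G}, the following are equivalent:
\begin{enumerate}[(a)]
\item $G^b-G^a$ is a submartingale whenever $a<b$.
\item Every payoff pair has universal signals.
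\item Every one-player pair has universal signals.
\end{enumerate}
Suppose that (a) holds and fix a payoff pair. Then there are l\`adl\`ag
$\Lambda$-measurable processes $Y^\ell$ of class (D), nondecreasing in $\ell$,
such that $Y^\ell_\rho+G^\ell_\rho$ is the value for all $\ell$ and $\rho$. The
processes
\begin{equation}\label{eq:LU}
L_u:=\sup\{q\in\Q:Y^q_u=\hat X_u\},\qquad
U_u:=\inf\{q\in\Q:Y^q_u=\check W_u\}
\end{equation}
are universal signals, and they have the following further properties.
\begin{enumerate}[(i)]
\item Any $\tau,\sigma\ge\rho$ in $\Sd$ with
\[
L\le\ell\text{ on }[\rho,\tau),\quad L_\tau\ge\ell,\qquad
U\ge\ell\text{ on }[\rho,\sigma),\quad U_\sigma\le\ell
\]
form a saddle point. This covers \eqref{eq:passage} and the strict passage times
$\bar\tau_\ell:=\inf\{u\ge\rho:L_u>\ell\}$,
$\bar\sigma_\ell:=\inf\{u\ge\rho:U_u<\ell\}$.
\item For each $\ell$, almost surely $\{L\ge\ell\}=\{Y^\ell=\hat X\}$ and
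$\{U\le\ell\}=\{Y^\ell=\check W\}$. Any other universal signals $L',U'$ satisfy
$L'_\rho\le L_\rho$ and $U'_\rho\ge U_\rho$ almost surely for each $\rho\in\Sd$.
\item For $\rho=S\in\St$, the game with payoff $\E[\Pi^\ell]$ and strategies
restricted to $\St$ has upper and lower value $\E[Y^\ell_S+G^\ell_S]$.
\end{enumerate}
\end{Thm}

\begin{proof}
Assume (a). Let $V^\ell$ be the process of Proposition \ref{pro:value} for the
payoff pair $(X+G^\ell,W+G^\ell)$, and put $Y^\ell:=V^\ell-G^\ell$. Then
$\hat X\le Y^\ell\le\check W$.

\emph{Step 1: Comparison of parameters.}
The divided sets $\{Y^\ell=\hat X\}$ and $\{Y^\ell=\check W\}$ are closed in $\T$
and contain $\infty$. For the moment, let $\tau_\ell$ and $\sigma_\ell$ denote
their first points in $[\rho,\infty]$. For $a<b$ and $\Delta:=G^b-G^a$, we claim
\begin{equation}\label{eq:compare}
\E[\Delta_{\tau_a\wedge\sigma_b}-\Delta_\rho|\FL_\rho]\le Y^b_\rho-Y^a_\rho
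\le\E[\Delta_{\tau_b\wedge\sigma_a}-\Delta_\rho|\FL_\rho].
\end{equation}
Put $\theta:=\tau_a\wedge\sigma_b$. On $[\rho,\theta)$ we have $Y^a>\hat X$ and
$Y^b<\check W$. At $\theta$, one of these inequalities becomes an equality, so
$Y^a_\theta\le Y^b_\theta$. Proposition \ref{pro:value} (ii) gives
\[
V^b_\rho-V^a_\rho\ge\E[V^b_\theta-V^a_\theta|\FL_\rho]
\ge\E[\Delta_\theta|\FL_\rho].
\]
This is the lower bound. The argument did not use $a<b$, and exchanging $a$ and
$b$ gives the upper bound. By (a) and Lemma \ref{lem:div} (iv), we conclude that
\begin{equation}\label{eq:mono}
Y^a\le Y^b\text{ on }\T,\qquad\|Y^b-Y^a\|\le2\|G^b-G^a\|.
\end{equation}

\emph{Step 2: Level sets.}
Formula \eqref{eq:LU} defines divided processes with $L_\infty=+\infty$ and
$U_\infty=-\infty$. Outside one null set, $Y^q$ is nondecreasing in $q\in\Q$, and
then
\[
\{L\ge\ell\}=\bigcap_{q\in\Q,\,q<\ell}\{Y^q=\hat X\}\quad
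\text{for all }\ell\in\R.
\]
These sets are closed, so $L$ is upper-semicontinuous. For fixed $\ell$,
\eqref{eq:mono} and \eqref{eq:max} show that almost surely $Y^q\uparrow Y^\ell$
uniformly as $q\uparrow\ell$. Hence $\{L\ge\ell\}=\{Y^\ell=\hat X\}$. The same
reasoning applies to $U$. In particular, the times of Step 1 are those of
\eqref{eq:passage}.

\emph{Step 3: Saddle points.}
Let $\tau$ and $\sigma$ be as in (i). By Step 2, $\hat X_\tau=Y^\ell_\tau$ and
$\check W_\sigma=Y^\ell_\sigma$, so both are strategies. For $b>\ell$ we have
$Y^b>\hat X$ on $[\rho,\tau)$. Thus
$V^b_\rho\le\E[V^b_{\tau\wedge\sigma'}|\FL_\rho]$ for each strategy $\sigma'$.
Letting $b\downarrow\ell$ and using \eqref{eq:mono}, we obtain
\[
V^\ell_\rho\le\E[V^\ell_{\tau\wedge\sigma'}|\FL_\rho]
\le\E[\Pi^\ell(\tau,\sigma')|\FL_\rho].
\]
In the same way, with $a\uparrow\ell$,
\[
V^\ell_\rho\ge\E[V^\ell_{\tau'\wedge\sigma}|\FL_\rho]
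\ge\E[\Pi^\ell(\tau',\sigma)|\FL_\rho]
\]
for each strategy $\tau'$. So $(\tau,\sigma)$ is a saddle point with value
$V^\ell_\rho$. The passage times named in (i) qualify by semicontinuity. This
proves (i) and (b).

\emph{Step 4: The rest of (ii), and (iii).}
Let $L',U'$ be universal signals and $q\in\Q$. On $\{L'_\rho\ge q\}$, the passage
time of $L'$ is $\rho$. Playing it against $\sigma'=\infty$ shows that
$Y^q_\rho\le\hat X_\rho$ on this event, and so $L_\rho\ge q$ there. Likewise,
$\tau'=\infty$ shows that $U_\rho\le q$ on $\{U'_\rho\le q,\ \rho\ne\infty\}$. On
$\{\rho=\infty\}$ there is nothing to prove.

For (iii), take $R$ and $R'$ from Proposition \ref{pro:value} (i) for $V^\ell$.
For all $T\ge S$,
\[
\Pi^\ell(R,T)\ge V^\ell_{R\wedge T}-(Y^\ell_R-X_R),\qquad
\Pi^\ell(T,R')\le V^\ell_{T\wedge R'}+(W_{R'}-Y^\ell_{R'}).
\]
Hence each player can secure $\E[V^\ell_S]$ up to $2\varepsilon$ within $\St$.

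\emph{Step 5: Necessity.}
Clearly (b) implies (c). Suppose that $\Delta:=G^b-G^a$ is not a submartingale
for some $a<b$. Then there are $S\le T$ in $\St$ for which
$A:=\{\Delta_S>\E[\Delta_T|\FL_S]\}$ has positive probability. Note that $S<T$
almost surely on $A$. With $\bar G:=(G^a+G^b)/2$, define a one-player pair by
\[
X_t:=\begin{cases}
-\bar G_t,&t\in\{S,T\},\\
-\bar G_\infty-1-|\Delta_T|-|\Delta_\infty|,&t=\infty>T,\\
-\infty&\text{otherwise.}
\end{cases}
\]
Start at $\rho=S$. A strategy $\tau$ takes values in $\{S,T,\infty\}$. At $S$ and
$T$ it collects $-\Delta_\tau/2$ for the parameter $a$ and $\Delta_\tau/2$ for the
parameter $b$. For both parameters, $\tau\wedge T$ is strictly better than $\tau$
on $\{\tau>T\}$. Since $\{\tau=S\}\in\FL_S$, on $A$ an optimal strategy must
equal $T$ for $a$ and $S$ for $b$. But the passage times of any signal satisfy
$\tau_a\le\tau_b$. So (c) fails.
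\end{proof}

\subsection{Integral rewards and the case of one player}

For the rest of the paper we work in the setting of \cite[Assumption 4.1]{BB}.
Call a measurable process $h$ \emph{integrable} if
$\E\int|h_t|\,\mu(\dd t)<\infty$.

\begin{Ass}\label{ass:g}
We are given a random Borel measure $\mu$ on $[0,\infty)$ and integrable
processes $g(\ell)$, $\ell\in\R$, such that each map
$\ell\mapsto g_t(\omega,\ell)$ is an increasing bijection of $\R$. We put
$g(\pm\infty):=\pm\infty$ and let $G^\ell$ be the projection of
$\int_{[0,\cdot)}g(\ell)\,\dd\mu$.
\end{Ass}

For integrable $h$, the \emph{potential} $Z^h$ is the projection of
$\int_{[\cdot,\infty)}h\,\dd\mu$. Both $G^\ell$ and $Z^h$ are differences of
supermartingales of class (D), hence l\`adl\`ag. Assumption \ref{ass:G} follows
by dominated convergence, and condition (a) of Theorem \ref{thm:main} holds
because $g$ is increasing. Moreover, for $\tau\in\Sd$,
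\begin{equation}\label{eq:Gtau}
G^\ell_\tau=\E\Big[\int_{[0,\tau)}g(\ell)\,\dd\mu\,\Big|\,\FL_\tau\Big],\qquad
Z^h_\tau=\E\Big[\int_{[\tau,\infty)}h\,\dd\mu\,\Big|\,\FL_\tau\Big].
\end{equation}
Indeed, $T_n\to\tau$ implies $\one_{\{t<T_n\}}\to\one_{\{t<\tau\}}$ for every
$t$. So Lemma \ref{lem:div} (iii) gives equality of expectations, which we then
apply to $\tau_A$ for $A\in\FL_\tau$.

We first note that the signals \eqref{eq:LU} determine how the value varies with
the parameter.

\begin{Cor}\label{cor:incr}
Under Assumption \ref{ass:g}, for each payoff pair, $a<b$ and $\rho\in\Sd$,
\[
Y^b_\rho-Y^a_\rho=\E\Big[\int_{[\rho,\infty)}
\Big(g_t\big(b\wedge\min_{[\rho,t]}U\big)-g_t\big(a\vee\max_{[\rho,t]}L\big)
\Big)^+\mu(\dd t)\,\Big|\,\FL_\rho\Big].
\]
\end{Cor}

\begin{proof}
For $t\ge\rho$, we have $t<\tau_c\wedge\sigma_{c'}$ exactly if
$\max_{[\rho,t]}L<c$ and $\min_{[\rho,t]}U>c'$. Insert \eqref{eq:Gtau} into
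\eqref{eq:compare} and sum over the cells of a partition of $[a,b]$. The
integrands of both bounds lie between $0$ and $g(b)-g(a)$. As the mesh tends to
zero, both converge to the stated integrand because $g_t$ is continuous.
\end{proof}

Next we return to problem \eqref{eq:problem}, with $\rho=0$. If $X$ is of class
(D), then $|\hat X|\le\mathcal R(|X|)$, so every $\tau\in\Sd$ is a strategy.

\begin{Cor}\label{cor:one}
Let Assumption \ref{ass:g} hold, let $X$ be any $\Lambda$-measurable process of
class (D), and let $L$ be the signal \eqref{eq:LU} of the corresponding
one-player pair. Fix $\ell\in\R$.
\begin{enumerate}[(i)]
\item The times $\tau_\ell$ and $\bar\tau_\ell$ solve \eqref{eq:problem}. A
general $\tau\in\Sd$ does so if and only if
\[
L_\tau\ge\ell\ \text{ a.s.},\qquad
\mu([\bar\tau_\ell,\tau))=0\ \text{ a.s.},\qquad
\E[\hat X_\tau]=\E[\hat X_{\tau\wedge\bar\tau_\ell}].
\]
\item Suppose that a $\Lambda$-measurable $K$ satisfies \eqref{eq:BEK} for all
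$S\in\St$, with integrable integrands, and put $K_\infty:=+\infty$. Then
$\hat K\le L$. Every $\tau\in\Sd$ with $K_t\le\ell$ for all $t<\tau$ and
$\hat K_\tau\ge\ell$ solves \eqref{eq:problem}.
\end{enumerate}
\end{Cor}

\begin{proof}
Write $j_\ell(\tau):=\E[\hat X_\tau+G^\ell_\tau]$.

(i) The first sentence follows from Theorem \ref{thm:main} (i), which also shows
that $\tau\wedge\bar\tau_\ell$ is optimal whenever $L_\tau\ge\ell$. Under the
first two conditions, the third is therefore equivalent to the optimality of
$\tau$. It remains to derive the first two for an optimal $\tau$.

Since $\check W=+\infty$ before $\infty$, Proposition \ref{pro:value} (ii) gives
$j_\ell(\tau)\le\E[V^\ell_\tau]\le\E[V^\ell_0]=j_\ell(\tau)$. Thus
$Y^\ell_\tau=\hat X_\tau$, that is, $L_\tau\ge\ell$. For $b>\ell$, the optimality
of $\tau$ and of $\tau_b$ yields
\[
0\ge j_\ell(\tau\wedge\tau_b)+j_b(\tau\vee\tau_b)-j_\ell(\tau)-j_b(\tau_b)
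=\E\int_{[\tau_b,\tau)}\big(g(b)-g(\ell)\big)\dd\mu.
\]
So $\mu([\tau_b,\tau))=0$. This suffices, because every ordinary time
$t\ge\bar\tau_\ell$ satisfies $t\ge\tau_b$ for some rational $b>\ell$.

(ii) With $\sup\emptyset=-\infty$, put
\[
\Xi^q_s:=\int_{[0,\infty)}g_t\Big(q\vee\sup_{v\in[s,t]}K_v\Big)\mu(\dd t),
\qquad\Phi^q:={}^\Lambda\Xi^q-G^q,\qquad q\in\R.
\]
The process $\Xi^q$ is nonincreasing, with integrable values at $0$ and $\infty$.
So $\Phi^q+G^q$ is a supermartingale of class (D). By \eqref{eq:BEK} and the
section theorem, $\Phi^q\ge X$, with equality on $\{K\ge q\}$. Lemma
\ref{lem:div} (iv) now gives $X\le Y^q\le\Phi^q$. It follows that $K\le L$, and
then $\hat K\le L$ by upper-semicontinuity.

The closed set $\{\Phi^q=\hat X\}$ contains $\{K\ge q\}$ and therefore
$\{\hat K>q\}$. Let $\tau$ be as stated, let $q<\ell$, and take $T_n\to\tau$ in
$\St$. Each ordinary time $v\ge\tau$ satisfies $v\ge T_n$ for large $n$. By
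Fatou's lemma,
\[
j_q(\tau)=\E[\Phi^q_\tau+G^q_\tau]=\lim_n\E[\Xi^q_{T_n}]
\ge\E\int_{[0,\infty)}g_t\Big(q\vee\sup_{\tau\le v\le t}K_v\Big)\mu(\dd t).
\]
Let $q\uparrow\ell$. As $K\le\ell$ before $\tau$, we obtain
$j_\ell(\tau)\ge\E[\Xi^\ell_0]\ge\E[V^\ell_0]$.
\end{proof}

\begin{Rem}\label{rem:BB}
Theorem 4.2 of \cite{BB} concerns two divided stopping times built from $K$. The
strict passage time $\tau^{(2)}_\ell$ is the infimum in $\T$ of
$\{t:K_t>\ell\}$, so Corollary \ref{cor:one} (ii) applies to it as it stands. The
other one, $\tau^{(1)}_\ell$, uses $T=\inf\{t:\sup_{[0,t]}K\ge\ell\}$. It stops at
$T$ if $K_T\ge\ell$ and at $T+$ otherwise. The corollary applies once it is moved
to $T-$ on $\{T>0,\ \hat K_{T-}\ge\ell\}$. Without left-upper-semicontinuity this
change is needed, as the next example shows.
\end{Rem}

\begin{Ex}\label{ex:one}
Let everything be deterministic and $g_t(\ell)=\ell$.
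\begin{enumerate}[(i)]
\item Take $\mu=\delta_2$, $K_t=t-1$ for $t<1$ and $K_t=-1$ for $1\le t<\infty$.
Then \eqref{eq:BEK} gives $X=-\one_{[1,2]}$. For $\ell=0$, the time
$\tau^{(1)}_0=1+$ earns $-1$, whereas $1-$ earns the optimal amount $0$.
\item Let $\mu$ be Lebesgue measure on $[0,1]$ and $X_t=t\one_{\{t<1\}}$. For
every $\ell>-1$, the only optimizer is $1-$. Thus any universal signal has
$L_t\le-1$ for $t<1$ and $L_{1-}=+\infty$. It is not the envelope of an ordinary
process. Nor is there a representation \eqref{eq:BEK}, since $K\le L$ would give
$X_0\le-1$.
\end{enumerate}
\end{Ex}

\section{A two-sided stochastic representation theorem}\label{sec:rep}

In this section we recover the payoffs from the signals. For divided processes
$L,U$, times $s\le t$ and $x\in[-\infty,\infty]$, put
\begin{equation}\label{eq:Gamma}
\Gamma_{s,t}(x):=\Big(x\wedge\inf_{[s,t]}U\Big)\vee
\sup_{u\in[s,t]}\Big(L_u\wedge\inf_{[u,t]}U\Big),
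\end{equation}
where the intervals are taken in $\T$. For $L\le U$, this is the explicit formula
for the Skorokhod map of a time-dependent interval \cite{BKR09}, applied to a
constant input. We use only the formula itself. Comparing terms, we see that
\begin{equation}\label{eq:nested}
\Gamma_{s,t}(-\infty)\le\Gamma_{r,t}(x)\le\Gamma_{s,t}(+\infty)
\quad\text{for }r\le s\le t.
\end{equation}

The following property is a variant of \cite[Definition 2.14 (b)]{BB18}.

\begin{Def}
A $\Lambda$-measurable process $Z$ of class (D) is
\emph{$\mu$-right-upper-semicontinuous in expectation} if
$\limsup_n\E[Z_{T_n}]\le\E[Z_S]$ whenever $S\le T_n$ are in $\St$ and
$\one_{[S,T_n)}\to0$ holds $\PP\otimes\mu$-almost everywhere.
\end{Def}

\begin{Thm}\label{thm:rep}
Let Assumption \ref{ass:g} hold. Let $(X,W)$ be a payoff pair of processes of
class (D) with $X_\infty=W_\infty=0$, and suppose that almost surely
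\begin{equation}\label{eq:sep}
\hat X_u<\check W_u\quad\text{for all $u\in\T$ with }\mu([u,\infty))>0.
\end{equation}
Then the following are equivalent:
\begin{enumerate}[(a)]
\item There are divided processes $L,U$ such that \eqref{eq:twosided} holds for
all $S\in\St$, with integrable integrands.
\item The processes $X$ and $-W$ are $\mu$-right-upper-semicontinuous in
expectation, and $X\le Z^h\le W$ for some integrable $h$.
\end{enumerate}
In this case, (a) holds with the universal signals \eqref{eq:LU}, and they also
satisfy
\begin{equation}\label{eq:Yrep}
Y^\ell_S=\E\Big[\int_{[S,\infty)}g_t\big(\Gamma_{S,t}(\ell)\big)\mu(\dd t)
\,\Big|\,\FL_S\Big],\qquad\ell\in\R,\ S\in\St.
\end{equation}
\end{Thm}

The signals \eqref{eq:LU} satisfy $L_u\le U_u$ wherever $\hat X_u<\check W_u$.
Indeed, a rational $q\in(U_u,L_u)$ would give $\hat X_u=Y^q_u=\check W_u$.

The core of the proof is the next proposition. It needs neither separation nor
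semicontinuity, and it represents the value up to the first time at which the
payoffs meet.

\begin{Pro}\label{pro:rep}
Let Assumption \ref{ass:g} hold, and let $(X,W)$ be a payoff pair with
$X\le Z^h\le W$ for some integrable $h$. Build $\Gamma$ from the signals
\eqref{eq:LU}. For $S\in\St$, put $\zeta:=\min\{u\ge S:\hat X_u=\check W_u\}$.
Then, for each $\ell\in\R$, the process
$g(\Gamma_{S,\cdot}(\ell))\one_{[S,\zeta)}$ is integrable and
\[
Y^\ell_S=\E\Big[\hat X_\zeta+\int_{[S,\zeta)}
g_t\big(\Gamma_{S,t}(\ell)\big)\mu(\dd t)\,\Big|\,\FL_S\Big].
\]
\end{Pro}

\begin{proof}
The set $\{\hat X=\check W\}$ is closed and contains $\infty$. On it, all $Y^q$
equal $\hat X$, so $L_\zeta=+\infty$ and $U_\zeta=-\infty$. We have
$X_\infty=W_\infty=0$ and may replace $S$ by $S_A$ for $A\in\FL_S$. So it suffices
to prove the identity in expectation.

The idea is to change the parameter along the path, but only at times when this
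does not affect the value. Fix $a<\ell<b$ and a grid $a=c_0<\dots<c_m=b$ of mesh
at most $\delta$, with $\ell=c_{k_0}$ for some $k_0$. We use Theorem
\ref{thm:main} (ii) throughout.

\emph{Step 1: A walk on the grid.}
Put $\theta_0:=S$. Given $\theta_n$ and $k_n=k$, let $\theta_{n+1}$ be the first
$u\ge\theta_n$ with
\[
\big(k<m\text{ and }L_u\ge c_{k+1}\big)\quad\text{or}\quad
\big(k>0\text{ and }U_u\le c_{k-1}\big).
\]
If the first alternative holds there, the walk moves up and $k_{n+1}:=k+1$.
Otherwise it moves down and $k_{n+1}:=k-1$. Several moves may occur at the same
time. By Lemma \ref{lem:div} and induction, $\theta_n\in\Sd$,
$\theta_n\le\zeta$, and $k_n$ is $\FL_{\theta_n}$-measurable.

On each path, some edge $\{k,k+1\}$ of the finite grid is crossed infinitely
often in both directions. At $\theta:=\lim_n\theta_n$, semicontinuity gives
$L_\theta\ge c_{k+1}$ and $U_\theta\le c_k$. Hence
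$\hat X_\theta=Y^{c_k}_\theta=\check W_\theta$, and so $\theta=\zeta$. Let
$\eta_n$ be the value of $Y^{c_k}_{\theta_n}$ for $k=k_n$. Only finitely many
continuous processes of class (D) are involved, and all of them equal $\hat X$ at
$\zeta$. Therefore
\begin{equation}\label{eq:eta}
\eta_0=Y^\ell_S,\qquad\eta_n\to\hat X_\zeta\ \text{ in }L^1.
\end{equation}

\emph{Step 2: The walk follows $\Gamma$.}
Let $t\in[\theta_n,\theta_{n+1})$ and $k=k_n$. Suppose that $k>0$. Let $j\le n$
be the last index reached by an upward move, or $j=0$ if there is none. Then
$k_j\ge\dots\ge k_n=k$, so $U>c_{k-1}$ on $[\theta_j,t]$. Moreover,
$L_{\theta_j}\ge c_k$ if $j>0$, and $\ell\ge c_k$ if $j=0$. By \eqref{eq:Gamma},
$\Gamma_{S,t}(\ell)\ge c_{k-1}$.

Suppose that $k<m$, and now let $j\le n$ be the last index reached by a downward
move, or $j=0$. Then $L<c_{k+1}$ on $[\theta_j,t]$. Moreover,
$U_{\theta_j}\le c_k$ if $j>0$, and $\ell\le c_k$ if $j=0$. So every term in
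\eqref{eq:Gamma} is at most $c_{k+1}$.

For $\gamma_t:=a\vee(\Gamma_{S,t}(\ell)\wedge b)$, the two bounds give
\begin{equation}\label{eq:track}
|\gamma_t-c_{k_n}|\le\delta\quad\text{for }t\in[\theta_n,\theta_{n+1}).
\end{equation}
Since $a$, $b$ and $\delta$ are arbitrary, this also shows that
$\Gamma_{S,\cdot}(\ell)$ is measurable on $[S,\zeta)$.

\emph{Step 3: One move of the walk.}
Let $A:=\{k_n=k\}$. Put $f^k:=g(c_{k+1})$ for $k<m$ and $f^m:=h$. We claim that
\begin{equation}\label{eq:step}
\E[\one_A\eta_n]\le\E\Big[\one_A\Big(\eta_{n+1}
+\int_{[\theta_n,\theta_{n+1})}f^k\,\dd\mu\Big)\Big].
\end{equation}
Let $k<m$. On $A$ we have $\eta_n\le Y^{c_{k+1}}_{\theta_n}$, and
$Y^{c_{k+1}}>\hat X$ on $[\theta_n,\theta_{n+1})$. We also have
$Y^{c_{k+1}}_{\theta_{n+1}}=\eta_{n+1}$. After an upward move this is the
definition of $\eta_{n+1}$, and after a downward move both sides equal
$\check W_{\theta_{n+1}}$. Now apply Proposition \ref{pro:value} (ii) to
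$V^{c_{k+1}}$ between $(\theta_n)_A$ and $(\theta_{n+1})_A$, and use
\eqref{eq:Gtau}. This gives \eqref{eq:step}.

Let $k=m$. Since $k_0<m$, on $A$ the walk has just moved up, and it must move
down next. Thus
\[
\eta_n=\hat X_{\theta_n}\le Z^h_{\theta_n},\qquad
\eta_{n+1}=\check W_{\theta_{n+1}}\ge Z^h_{\theta_{n+1}}\quad\text{on }A,
\]
and \eqref{eq:step} follows from \eqref{eq:Gtau}.

\emph{Step 4: Passing to the limit.}
By \eqref{eq:track}, on $[\theta_n,\theta_{n+1})$ we have
\[
f^{k_n}\le g\big(b\wedge(\gamma+2\delta)\big)+\big(h-g(b)\big)^+.
\]
Sum \eqref{eq:step} over $k$ and $n$, use \eqref{eq:eta}, and let $\delta\to0$.
Dominated convergence gives the upper bound in
\begin{equation}\label{eq:sandwich}
-\E\int\big(g(a)-h\big)^+\dd\mu
\le\E\Big[Y^\ell_S-\hat X_\zeta-\int_{[S,\zeta)}g(\gamma)\,\dd\mu\Big]
\le\E\int\big(h-g(b)\big)^+\dd\mu.
\end{equation}
For the lower bound, repeat Step 3 with $Y^{c_{k-1}}$, which is strictly below
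$\check W$ on $[\theta_n,\theta_{n+1})$. This yields the reverse of
\eqref{eq:step}, with the integrand $g(c_{k-1})$ for $k>0$ and $h$ for $k=0$. That
integrand is at least $g(a\vee(\gamma-2\delta))-(g(a)-h)^+$.

Keep $a$ fixed and let $b\to\infty$. The lower bound in \eqref{eq:sandwich} and
monotone convergence show that $g(a\vee\Gamma_{S,\cdot}(\ell))$ is integrable on
$[S,\zeta)$. Likewise, the upper bound shows this for
$g(\Gamma_{S,\cdot}(\ell)\wedge b)$. So $g(\Gamma_{S,\cdot}(\ell))$ is integrable
there. Finally let $a\to-\infty$ and $b\to\infty$. Both outer terms in
\eqref{eq:sandwich} tend to zero because $g(\pm\infty)=\pm\infty$, and dominated
convergence gives the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rep}]
\emph{(a) $\Rightarrow$ (b).}
By \eqref{eq:nested} and \eqref{eq:twosided}, the potential of
$h_t:=g_t(\Gamma_{0,t}(-\infty))$ lies between $X$ and $W$. If $T_n\ge S$ and
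$\one_{[S,T_n)}\to0$ almost everywhere, then \eqref{eq:nested} and dominated
convergence give
\[
\E[X_{T_n}]\le\E\int_{[T_n,\infty)}g_t\big(\Gamma_{S,t}(-\infty)\big)\mu(\dd t)
\longrightarrow\E[X_S].
\]
For $-W$, use $\Gamma_{T_n,t}(+\infty)\ge\Gamma_{S,t}(+\infty)$ in the same way.

\emph{(b) $\Rightarrow$ (a).}
Take the signals \eqref{eq:LU} and fix $S\in\St$. By \eqref{eq:sep}, we have
$\mu([\zeta,\infty))=0$, and so $\hat X_\zeta=Z^h_\zeta=0$. Proposition
\ref{pro:rep} therefore gives \eqref{eq:Yrep}.

We show next that $Y^{-n}_S\downarrow X_S$. By Theorem \ref{thm:main} (iii), with
the minimizer playing $\infty$, there are $T_n\ge S$ in $\St$ with
\begin{equation}\label{eq:Tn}
\E[X_S]\le\E[Y^{-n}_S]
\le\E\Big[X_{T_n}+\int_{[S,T_n)}g(-n)\,\dd\mu\Big]+\frac1n.
\end{equation}
The measure $\nu:=(g(1)-g(0))\cdot(\PP\otimes\mu)$ is finite and equivalent to
$\PP\otimes\mu$, and
\[
\varphi_n:=\frac{g(0)-g(-n)}{g(1)-g(0)}\uparrow\infty.
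\]
By \eqref{eq:Tn}, the integrals $\int\one_{[S,T_n)}\varphi_n\,\dd\nu$ are bounded
by $C:=2\|X\|+1+\E\int|g(0)|\,\dd\mu$. Hence
$\int\one_{[S,T_n)}\,\dd\nu\le\nu(\varphi_n\le r)+C/r$ for all $r>0$, and the
left side tends to zero. Along a subsequence, $\one_{[S,T_n)}\to0$ almost
everywhere. Bounding $g(-n)$ by $g(0)$ in \eqref{eq:Tn} and using the
semicontinuity of $X$, we get $\lim_n\E[Y^{-n}_S]=\E[X_S]$. Since $Y^{-n}_S$
decreases and dominates $X_S$, the claim follows.

Now $\Gamma_{S,t}(-n)\downarrow\Gamma_{S,t}(-\infty)$. Monotone convergence in
\eqref{eq:Yrep} gives the first line of \eqref{eq:twosided}, including the
integrability of its integrand. The symmetric argument shows
$Y^n_S\uparrow W_S$ and gives the second line.
\end{proof}

\begin{Ex}
Let $\Lambda$ be the optional $\sigma$-field of a Brownian motion $B$. For
$\kappa>0$ take
\[
g_t(\ell)=\ell,\quad\mu(\dd t)=\tfrac12e^{-t/2}\dd t,\quad
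X_t=e^{-t/2}(B_t-\kappa),\quad W_t=e^{-t/2}(B_t+\kappa),
\]
with $X_\infty=W_\infty=0$. Condition (b) of Theorem \ref{thm:rep} holds with
$h=B$. Let $c>0$ solve $c-\tanh c=\kappa$. Put $f(x):=\sinh x/\cosh c$ for
$|x|\le c$, and $f(x):=x\mp\kappa$ for $\pm x\ge c$. Then $f$ is $C^1$, and
$|f(x)-x|<\kappa$ on $(-c,c)$. The function $f''-f$ vanishes on $(-c,c)$, is
negative for $x>c$ and is positive for $x<-c$. By It\^o's formula, the entry
times of $B-\ell$ into $[c,\infty)$ and $(-\infty,-c]$ form a saddle point, and
$Y^\ell_t=e^{-t/2}(\ell+f(B_t-\ell))$. At finite times the signals are therefore
\[
L=B-c,\qquad U=B+c.
\]
Thus $B-\Gamma_{S,\cdot}(x)$ is a Brownian motion reflected in $[-c,c]$. In
\eqref{eq:twosided}, starting it at $c$ reproduces $X$, and starting it at $-c$
reproduces $W$.
\end{Ex}

\begin{thebibliography}{99}

\bibitem{ALM82} M.~Alario-Nazaret, J.-P. Lepeltier and B.~Marchal.
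Dynkin games. In \emph{Stochastic Differential Systems}, Lecture Notes in Control
and Inform. Sci. 43, pages 23--32. Springer, 1982.

\bibitem{BB} P.~Bank and D.~Besslich.
On Lenglart's theory of Meyer-$\sigma$-fields and El Karoui's theory of optimal
stopping. arXiv:1810.08485.

\bibitem{BB18} P.~Bank and D.~Besslich.
On a stochastic representation theorem for Meyer-measurable processes and its
applications in stochastic optimal control and optimal stopping.
arXiv:1810.08491, version of October 2018.

\bibitem{BK04} P.~Bank and N.~El Karoui.
A stochastic representation theorem with applications to optimization and
obstacle problems. \emph{Ann. Probab.}, 32:1030--1067, 2004.

\bibitem{BF03} P.~Bank and H.~F\"ollmer.
American options, multi-armed bandits, and optimal consumption plans: a unifying
view. In \emph{Paris-Princeton Lectures on Mathematical Finance 2002}, Lecture
Notes in Math. 1814, pages 1--42. Springer, 2003.

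\bibitem{Bi77} J.-M. Bismut.
Sur un probl\`eme de Dynkin. \emph{Z. Wahrsch. Verw. Gebiete}, 39:31--53, 1977.

\bibitem{Bi79} J.-M. Bismut.
Temps d'arr\^et optimal, quasi-temps d'arr\^et et retournement du temps.
\emph{Ann. Probab.}, 7:933--964, 1979.

\bibitem{BKR09} K.~Burdzy, W.~Kang and K.~Ramanan.
The Skorokhod problem in a time-dependent interval.
\emph{Stochastic Process. Appl.}, 119:428--452, 2009.

\bibitem{DM78} C.~Dellacherie and P.-A. Meyer.
\emph{Probabilities and Potential}. North-Holland, 1978.

\bibitem{EK81} N.~El Karoui.
Les aspects probabilistes du contr\^ole stochastique. In \emph{Ninth Saint Flour
Probability Summer School 1979}, Lecture Notes in Math. 876, pages 73--238.
Springer, 1981.

\bibitem{EKK94} N.~El Karoui and I.~Karatzas.
Dynamic allocation problems in continuous time.
\emph{Ann. Appl. Probab.}, 4:255--286, 1994.

\bibitem{EOO26} B.~Elmansouri, A.~Ouknine and Y.~Ouknine.
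Reflected backward stochastic differential equations on Meyer $\sigma$-fields and
nonlinear optimal stopping. arXiv:2612.12983, 2026.

\bibitem{GIOQ18} M.~Grigorova, P.~Imkeller, Y.~Ouknine and M.-C. Quenez.
Doubly reflected BSDEs and $\mathcal E^f$-Dynkin games: beyond the
right-continuous case. \emph{Electron. J. Probab.}, 23, 2018.

\bibitem{GL23} M.~Grigorova and H.~Li.
Stochastic representation under $g$-expectation and applications: the discrete
time case. \emph{J. Math. Anal. Appl.}, 518:126703, 2023.

\bibitem{GT08} X.~Guo and P.~Tomecek.
Connections between singular control and optimal switching.
\emph{SIAM J. Control Optim.}, 47:421--443, 2008.

\bibitem{KW01} I.~Karatzas and H.~Wang.
Connections between bounded-variation control and Dynkin games. In \emph{Optimal
Control and Partial Differential Equations}. IOS Press, 2001.

\bibitem{Kl21} T.~Klimsiak.
Non-semimartingale solutions of reflected BSDEs and applications to Dynkin games.
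\emph{Stochastic Process. Appl.}, 134:208--239, 2021.

\bibitem{KR22} T.~Klimsiak and M.~Rzymowski.
Nonlinear BSDEs with two optional Doob's class barriers satisfying weak
Mokobodzki's condition and extended Dynkin games. arXiv:2205.06222, 2022.

\bibitem{EL80} E.~Lenglart.
Tribus de Meyer et th\'eorie des processus. In \emph{S\'eminaire de
Probabilit\'es XIV}, Lecture Notes in Math. 784, pages 500--546. Springer, 1980.

\bibitem{LM84} J.-P. Lepeltier and M.~A. Maingueneau.
Le jeu de Dynkin en th\'eorie g\'en\'erale sans l'hypoth\`ese de Mokobodski.
\emph{Stochastics}, 13:25--44, 1984.

\bibitem{Se14} J.~Sexton.
On the role of Gittins index in singular stochastic control: semi-explicit
solutions via the Wiener--Hopf factorisation. arXiv:1401.4109, 2014.

\bibitem{To78} D.~M. Topkis.
Minimizing a submodular function on a lattice.
\emph{Oper. Res.}, 26:305--321, 1978.

\bibitem{Wh80} P.~Whittle.
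Multi-armed bandits and the Gittins index.
\emph{J. Roy. Statist. Soc. Ser. B}, 42:143--149, 1980.

\end{thebibliography}

\end{document}
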